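# Communication Complexity of Robust Demand-Side Management in Smart Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day-ahead demand-side management relies on distributed algorithms whose convergence is usually derived from monotonicity. We ask how much communication *any* algorithm needs when the billing rule is public and each user's compact convex feasible set is private. Fix $N\ge2$ users and a smooth rule, strongly convex in the user's own load, that bills each of $H$ slots from the own and the total load. For large $H$ and small $\varepsilon$, we prove an unconditional trichotomy for reaching a Nash equilibrium with error $\varepsilon$ per slot. If the rule is monotone, $O(H^2\log^2(1/\varepsilon))$ bits suffice. If it has a potential but is not monotone, a power of $1/\varepsilon$ is necessary and $O(H\varepsilon^{-2}\log(1/\varepsilon))$ bits suffice. For every other rule the cost is $\varepsilon^{-\Theta(H)}$ bits, even for randomized protocols. We then study the linear-price model of Zazo, Zazo and Valcarcel Macua when each user guards against all load errors in a Euclidean ball. For large $N$ and a wide enough range of imports and exports, this game passes from the first class to the last when the radius of the ball exceeds $27/2$ times the smallest admissible average load.

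## I. Introduction

Demand-side management asks the users of a smart grid to schedule consumption, generation and storage one day ahead. Each bill depends on the total load, so the schedules form a game. Only the owner of a device knows what it can do, and an equilibrium must therefore be found by exchanging messages.

The algorithms proposed for this task almost always assume that the game is monotone. This holds for a linear price and exact forecasts. It becomes a restriction once prices are nonlinear or users protect themselves against forecast errors. When it fails, a designer needs to know whether a better algorithm could still be found.

We answer this question for smooth rules that are strongly convex in the own load, with a fixed number of users and arbitrary compact convex feasible sets. Monotone rules are exactly those for which the communication is polylogarithmic in the accuracy. A rule that is neither monotone nor potential needs communication exponential in the number of slots, already at a small constant error per slot. Up to the constant in the exponent, nothing then improves on disclosing the feasible sets. The lower bounds use no complexity assumption and allow unlimited local computation.

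We also locate the boundary for robust billing. With many users who may both import and export, it is crossed while the worst error in the total load is still an $O(1/\sqrt N)$ fraction of that load.

### A. Related Work

Our starting point is the model of Zazo, Zazo and Valcarcel Macua [1], which adds bounded errors to the day-ahead games of [2], [3] and allows arbitrary convex feasible sets. Its authors point out that the min-max theory of [5] does not cover individual worst-case objectives. In their game, each user maximizes over her own error while the other errors are held fixed. We let each user guard against the whole error vector, as in robust game theory [6], so that her objective is a guaranteed bound on her bill. Our lower bounds concern this game and do not contradict the algorithm of [1]. A different robust aggregative model is studied in [7].

Distributed methods for monotone games are developed in [4]. Harks [8] relates monotonicity to uniqueness and to the convergence of particular dynamics in atomic splittable congestion games. Computational hardness for related congestion and Cournot games appears in [9], [10]. Those results do not bound the communication of arbitrary protocols.

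Communication lower bounds for equilibria are known from [11], [13]. The closest results are a $2^{\Omega(d)}$ bound for $d$-dimensional fixed points at constant accuracy [14], which answers a question of [12], and the bounds for potential games in [15]. In those works the private payoff functions or maps are chosen freely. Here the interaction is one prescribed public function of two scalars, and the bounds hold for every such function outside the tractable class. We also determine the order of the exponent jointly in dimension and accuracy.

Several tools are borrowed. We use the imitation game of [12] and the lifting theorem of [19]. Our embeddings adapt the path constructions of [16], [17] and [18], and a strong agreement term of the kind we use appears in [15]. The upper bounds adapt standard methods [21], [22]. The main new step, Lemma 1, shows that one local failure of monotonicity lets a fixed rule simulate any symmetric linear interaction, and that one asymmetric Jacobian removes the symmetry restriction.

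Section II describes the model. Section III gives the trichotomy, and Section IV treats the robust game.

## II. Smart Grid Model

### A. Demand-Side Model

There are $N\ge2$ users and $H$ slots. User $n$ chooses a load profile $l_n$ in a nonempty compact convex set $\Omega_n\subset\mathbb R^H$. Negative loads are exports. We write $l(h)\in\mathbb R^N$ for the loads in slot $h$ and $L(h)=\mathbf 1^Tl(h)$ for their sum.

The *operating region* $\mathcal X\subset\mathbb R^N$ is public, compact, convex, invariant under permutations, and has nonempty interior. An instance is *admissible* if $l(h)\in\mathcal X$ for all $h$ and all feasible profiles. This allows requirements such as a positive total load.

### B. Day-ahead Cost Model

A *billing rule* is a function $c$ of the own and the total load. For $x\in\mathcal X$ put $c_n(x)=c(x_n,\mathbf 1^Tx)$. The bill of user $n$ is
$$f_n(l)=\sum_{h=1}^H K_h\,c_n(l(h)),$$
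with public weights $K_h\in(0,1]$. We always assume that $c_n$ is Lipschitz on $\mathcal X$ and convex in $x_n$. Where they exist, let $F_n=\partial c_n/\partial x_n$ and let $J$ be the Jacobian of $F=(F_n)_n$.

An interior point of $\mathcal X$ is *regular* if, near it, every $c_n$ is $C^3$ and $J_{nn}>0$. The rule is *smooth* if these two properties hold on a neighborhood of $\mathcal X$. A smooth rule is *monotone* if $w^TJ(x)w\ge0$ for all $w$ and all $x\in\mathcal X$. It is *potential* if $J$ is symmetric on $\mathcal X$.

### C. Day-ahead Optimization Process

A feasible profile $l$ is an *$\varepsilon$-equilibrium* if
$$f_n(l)\le f_n(l_n',l_{-n})+\varepsilon H\qquad\text{for all } n \text{ and } l_n'\in\Omega_n .$$
Exact equilibria exist by Rosen's theorem [23].

Only user $n$ knows $\Omega_n$. In a protocol, the users broadcast bits, may share randomness, and finally choose their own feasible profiles. A central unit without private data adds no power to this model. Let $\mathrm{CC}(H,\varepsilon)$ be the least number of bits with which an $\varepsilon$-equilibrium is reached, with probability at least $2/3$, on every admissible instance.

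Implicit constants may depend on $N$, $c$ and $\mathcal X$, but not on $H$ or $\varepsilon$. For vectors made of blocks in $\mathbb R^d$ we use the normalized product $\langle z,z'\rangle=z^Tz'/d$ and its norm $\|\cdot\|$. The Euclidean norm is $\|\cdot\|_2$.

## III. Worst-Case Analysis of the Communication Cost

**Theorem 1.** *Fix $N\ge2$, an operating region and a smooth rule. There are constants $\kappa,C,H_0,\varepsilon_0>0$ such that the following holds for all $H\ge H_0$ and $\varepsilon\le\varepsilon_0$.*

*a) If the rule is monotone, then $\mathrm{CC}(H,\varepsilon)\le CH^2\log^2(1/\varepsilon)$.*

*b) If it is potential but not monotone, then $\varepsilon^{-\kappa}\le \mathrm{CC}(H,\varepsilon)\le CH\varepsilon^{-2}\log(1/\varepsilon)$.*

*c) If it is neither, then $\varepsilon^{-\kappa H}\le \mathrm{CC}(H,\varepsilon)\le (C/\varepsilon)^H$.*

*The upper bounds are attained by deterministic protocols. The lower bounds hold with $K_h\equiv1$ and only two private sets.*

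*Proof.* By continuity, a failure of monotonicity or symmetry occurs at an interior point. The result follows from Theorem 2 and Lemma 5 below. ∎

The linear price $c_n=x_n\mathbf 1^Tx$ has $J=I+\mathbf 1\mathbf 1^T$ and belongs to a). The rule $c(x,L)=x^2+3x(L-x)$ belongs to b). For smooth proportional billing, $c(x,L)=x\,p(L)$, symmetry of $J$ forces $p$ to be affine, so only a) and c) occur.

### A. Lower Bounds

The lower bounds need only local information about the rule.

**Theorem 2.** *Suppose that $w^TJw<0$ for some $w$ at some regular point. Then the following holds for some $\kappa>0$, all large $H$ and all small $\varepsilon$.*

*a) $\mathrm{CC}(H,\varepsilon)\ge\varepsilon^{-\kappa}$.*

*b) If in addition $J$ is not symmetric at some regular point, then $\mathrm{CC}(H,\varepsilon)\ge\varepsilon^{-\kappa H}$.*

We first state the simulation result. A matrix $A\in\mathbb R^{m\times m}$ acts blockwise on vectors of $m$ blocks.

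**Lemma 1.** *Suppose that $w^TJw<0$ for some $w$ at some regular point, and fix $A\in\mathbb R^{m\times m}$. If $A$ is not symmetric, suppose also that $J$ is not symmetric at some regular point. There are constants $k$ and $\gamma_0>0$ with the following property for $H\ge k$, $d=\lfloor H/k\rfloor$ and $0<\gamma\le\gamma_0$.*

*Let users $n=1,2$ hold compact convex sets $P_n\subset[-2,2]^{md}\times[0,4m]$ whose projections on the first factor intersect. Without communication they can form an admissible instance, with $K_h\equiv1$ and all other sets public, in which every $\gamma^{28}$-equilibrium gives user $n$ a point $(z_n,p_n)\in P_n$ such that $\|z_1-z_2\|\le\gamma$ and*
$$\langle Az_1,z'-z_1\rangle+(p_1'-p_1)+(p_2'-p_2)\ge-\gamma \tag{1}$$
*whenever $(z',p_1')\in P_1$ and $(z',p_2')\in P_2$.*

*Proof.* See Appendix A. ∎

Both lower bounds come from one discrete problem. Consider the graph with vertices $(j,w)$, where $0\le j\le T$, $|w|\le j$ and $w\equiv j\pmod 2$, and with edges $(j,w)\to(j+1,w\pm1)$. It has $E=T(T+1)$ edges. For each edge $e$, user 1 holds a pointer $\xi_e\in\{1,\dots,E^{256}\}$ and user 2 holds a Boolean table $\zeta_e$. The edges with $b_e:=\zeta_e(\xi_e)=1$ are promised to form a path from $(0,0)$ to layer $T$. We call its last vertex the *endpoint*.

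**Lemma 2.** *A randomized protocol after which user 1 knows the endpoint with probability at least $2/3$ uses $\Omega(T^{1/3})$ bits.*

The next two lemmas give continuous versions of this problem. In both, the object with index $n$ depends only on the input of user $n$, and the endpoint is decoded by a public rule.

**Lemma 3.** *For large $T$ there are a public box $\mathcal B\subset\mathbb R^6$ and $C^2$ functions $\phi_1,\phi_2$ on it with the following properties. The side lengths, the functions and their first two derivatives are bounded by $T^{O(1)}$. For an absolute constant $C$, any $z\in\mathcal B$ with $\nabla(\phi_1+\phi_2)(z)^T(z'-z)\ge-T^{-C}$ for all $z'\in\mathcal B$ determines the endpoint.*

**Lemma 4.** *Let $d\ge1$, let $\eta$ be below an absolute constant, and put $T=\lfloor\frac12(3\eta)^{-d/512}\rfloor$. There are public compact convex sets $Z_1\subset[-2,2]^{4d}$ and $Z_2\subset[-2,2]^{8d}$, and maps $g_1:Z_1\to Z_2$ and $g_2:Z_2\to Z_1$ that are $O(1/\eta)$-Lipschitz uniformly in $d$, such that any $z$ with $\|g_2(g_1(z))-z\|<\eta/128$ determines the endpoint.*

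*Proofs.* See Appendix B. ∎

*Proof of Theorem 2.* Users with public sets can be simulated by user 1, so Lemma 2 applies to protocols for the instances of Lemma 1.

a) Map $\mathcal B$ affinely onto $[-1,1]^6$, and represent each coordinate by a constant block. Divide $\phi_1,\phi_2$ by a power of $T$ so that their values, gradients and Hessians have norm at most $1$. Then $G_n(z)=1+\phi_n(z)+\|z\|^2$ is convex, with values in $[0,8]$. Apply Lemma 1 with $m=6$, $A=-4I$ and $P_n=\{(z,p):G_n(z)\le p\le8\}$.

In (1) take $p_n'=G_n(z')$ and $z'=z_1+\sqrt\gamma\,(z''-z_1)$. Use $p_n\ge G_n(z_n)$ and $\|z_1-z_2\|\le\gamma$, and expand to second order. The matrix $A$ cancels the gradients of the two quadratic terms, which leaves
$$\langle\nabla(\phi_1+\phi_2)(z_1),z''-z_1\rangle\ge-O(\sqrt\gamma)\qquad\text{for all } z'' \text{ in the box}.$$
If $\gamma$ is a sufficiently negative power of $T$, user 1 learns the endpoint by Lemma 3. With $\varepsilon=\gamma^{28}$, Lemma 2 gives the claim.

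b) Use $m=24$ blocks, written $z=(u,\hat w,w,\hat u)$, where $u,\hat u$ have four blocks each and $w,\hat w$ have eight. The set $P_1$ requires
$$(u,\hat w,p)\in\operatorname{conv}\{(U,g_1(U),\|U\|^2):U\in Z_1\},$$
and $P_2$ requires
$$(w,\hat u,p)\in\operatorname{conv}\{(W,g_2(W),\|W\|^2):W\in Z_2\}.$$
The other coordinates are free in $[-2,2]$. Let $Az=(-2\hat u,0,-2\hat w,0)$.

The points given by Lemma 1 are expectations over random elements $U\in Z_1$ and $W\in Z_2$. Put $\hat w=\mathbb E g_1(U)\in Z_2$ and $\hat u=\mathbb E g_2(W)\in Z_1$. Apply (1) to the deviation $U\equiv\hat u$, $W\equiv\hat w$. Since $\|z_1-z_2\|\le\gamma$, we obtain
$$\mathbb E\|U-\hat u\|^2+\mathbb E\|W-\hat w\|^2=O(\gamma).$$
Hence $\|\hat w-g_1(\hat u)\|$ and $\|\hat u-g_2(\hat w)\|$ are $O(\sqrt\gamma/\eta)$. User 1 knows $u=\mathbb EU$, which lies within $O(\sqrt\gamma)$ of $\hat u$. Therefore
$$\|g_2(g_1(u))-u\|=O(\sqrt\gamma/\eta^2).$$
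With $\gamma=\eta^7$, that is $\varepsilon=\eta^{196}$, she learns the endpoint by Lemma 4. Lemma 2 gives $\Omega((3\eta)^{-d/1536})$ bits, and $d=\lfloor H/k\rfloor$. ∎

### B. Distributed Algorithms

**Lemma 5.** *For small $\varepsilon$, deterministic protocols attain the upper bound of Theorem 1a) for smooth monotone rules, that of 1b) for smooth potential rules, and that of 1c) for every rule of Section II-B, smooth or not.*

*Proof.* See Appendix C. ∎

The monotone case uses Algorithm 1. Let $\mathbf F$ be the map whose slot $h$ is $K_hF(l(h))$, and let $\ell\ge1$ be a Lipschitz constant for it. Let $\gamma$ be a small multiple of $\varepsilon$, and put $\theta=\gamma/(\ell+\gamma)^2$. Here blocks have length $H$, and $\Pi$ denotes projection.

**Algorithm 1** (monotone rules).

- (S.1) Set $\mathcal C=\mathcal X^H$.
- (S.2) Let $x$ be the centroid of $\mathcal C$. User $n$ computes $y_n=\Pi_{\Omega_n}\big(x_n-\theta(\mathbf F_n(x)+\gamma x_n)\big)$ and broadcasts a rounding $\tilde y_n$.
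- (S.3) If $\|\tilde y-x\|\le\theta\gamma/2$, each user outputs $y_n$. STOP.
- (S.4) Replace $\mathcal C$ by $\{x'\in\mathcal C:\langle\tilde y-x,x'-x\rangle\ge0\}$. Go to (S.2).

## IV. Application to the Robust Game

In [1], the load errors of a slot satisfy $\|\delta(h)\|_2^2\le\alpha$, and user $n$ pays $K_h(L(h)+\mathbf 1^T\delta(h))(l_n(h)+\delta_n(h))$. We omit the management penalty and use the same $\alpha>0$ in all slots. Her worst-case bill then corresponds to the rule
$$c_n(x)=\max_{\|\delta\|_2^2\le\alpha}\ (x_n+\delta_n)\,\mathbf 1^T(x+\delta). \tag{2}$$
It depends only on $x_n$ and $\mathbf 1^Tx$, is locally Lipschitz, and is convex in $x_n$. We use the operating region
$$\mathcal X=\{x\in[-B,B]^N:\ \mathbf 1^Tx\ge\Lambda\}.$$

**Theorem 3.** *For each $\rho>0$ with $\rho\ne27/2$ there is $N_0(\rho)$ such that the following holds for rule (2), for all large $H$ and small $\varepsilon$.*

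*a) If $\rho<27/2$, $N\ge N_0(\rho)$, $\Lambda=N\sqrt\alpha/\rho$ and $B>\Lambda/N$, then $\mathrm{CC}(H,\varepsilon)=O(H^2\log^2(1/\varepsilon))$.*

*b) If $\rho>27/2$, $N\ge N_0(\rho)$, $\Lambda=N\sqrt\alpha/\rho$ and $B\ge\sqrt{N\alpha}/10$, then $\mathrm{CC}(H,\varepsilon)=\varepsilon^{-\Theta(H)}$.*

*c) For every $N\ge2$, if $\Lambda=\sqrt{2N\alpha}$ and $B\ge7\sqrt\alpha$, then $\mathrm{CC}(H,\varepsilon)=\varepsilon^{-\Theta(H)}$.*

*Proof.* See Appendix D. ∎

The parameter $\rho$ is the ratio of the error radius to the smallest admissible average load. The error in the total load is at most $\sqrt{N\alpha}$, which in a) and b) is at most a fraction $\rho/\sqrt N$ of the total. The hard instances of b) have about half of the users exporting in each slot. Part c) covers even two users, with errors comparable to the load. The realized total load is positive in all three cases.

## V. Conclusion

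For smooth billing rules and private convex feasible sets, two properties of one $N\times N$ Jacobian decide the communication cost of day-ahead scheduling. The cost is polylogarithmic in the accuracy for monotone rules, polynomial for the other potential rules, and exponential in the horizon for all remaining rules. For many users with a wide enough load range, full protection against ball-bounded errors crosses from the first class to the last at the ratio $27/2$.

The hard feasible sets are general convex sets with long descriptions, so better algorithms may exist for specific devices. Our constants depend on $N$ and are not optimized. The best exponents and the critical case $\rho=27/2$ remain open.

## Appendix A

*Proof of Lemma 1.* Put $P_n=[-2,2]^{md}\times\{0\}$ for $n\ge3$. The set $\Omega_n$ will be a public affine image of $P_n$, and user $n$ takes for $(z_n,p_n)$ any preimage of her profile. Write $z_n(i)\in\mathbb R^m$ for the $i$th coordinates of the blocks. Let $M=\gamma^{-3}$ and $\tau=\gamma^6$.

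*Gadgets.* A gadget consists of a regular point $\bar x$ and a matrix $W\in\mathbb R^{N\times m}$ with rows $W_n$. It occupies $2d$ slots $(i,\pm)$, in which user $n$ has load $\bar x_n\pm\tau W_nz_n(i)$.

Suppose each user unilaterally moves toward the same $z'$. Put $u_n(i)=W_nz_n(i)$ and $u_n'(i)=W_nz'(i)$. The terms of order $\tau$ cancel between the two signs. The gadget therefore contributes
$$2\tau^2\sum_{i=1}^d(u'(i)-u(i))^TJ(\bar x)\,u(i)+O(d\tau^3\|W\|_2^3) \tag{3}$$
to the sum of the $N$ directional derivatives of the bills.

*Agreement.* Let $w^TJ(\bar x)w<0$, and sum $\operatorname{diag}(w)J(\bar x)\operatorname{diag}(w)$ over all simultaneous permutations of $\bar x$ and $w$. The rule treats all users alike, so the sum is invariant under permutations and has the form $\theta_1I-\theta_2\mathbf 1\mathbf 1^T$. Its diagonal is positive and the sum of its entries is negative. Thus $\theta_2<\theta_1<N\theta_2$, and $\theta_2>0$.

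Since $J_{nn}>0$, further pairs in which $w$ has one nonzero entry can add $(N\theta_2-\theta_1)I$. After rescaling, we have a fixed list of pairs $(\bar x,w)$ with
$$\sum\operatorname{diag}(w)J(\bar x)\operatorname{diag}(w)=NI-\mathbf 1\mathbf 1^T .$$
For each pair and each $j\le m$, use the gadget $W=\sqrt M\,w e_j^T$. Let $\bar z$ be the mean of the $z_n$, and put $\sigma^2=\sum_n\|z_n-\bar z\|^2$. The main terms in (3) add up to $-2\tau^2d\,MN\sigma^2$.

*Coupling.* For any $a\in\mathbb R^m$, the choices $W=e_1a^T$ and $W=wa^T$ make $W^TJW$ a positive and a negative multiple of $aa^T$. Sums of such matrices give every symmetric matrix.

If $J_{nn'}\ne J_{n'n}$ at a regular point, then $W=e_na^T+e_{n'}b^T$ gives the antisymmetric part $\frac12(J_{nn'}-J_{n'n})(ab^T-ba^T)$. Sums then give every matrix. Under the hypotheses we can thus fix gadgets with $\sum W^TJW=A$. Their main terms add up to
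$$2\tau^2d\,\big(\langle Az_1,z'-z_1\rangle+O(\sigma)\big).$$

*Payments.* For $n=1,2$ choose a regular point with $F_n(\bar x)\ne0$, which exists because $J_{nn}>0$. Add $d$ slots in which user $n$ has load $\bar x_n+2\tau^2p_n/F_n(\bar x)$ and the others are fixed at $\bar x$. They contribute $2\tau^2d\,(p_n'-p_n)+O(d\tau^4)$.

This uses $kd$ slots for a constant $k$. Fix the remaining slots at a regular point. Since $\tau\sqrt M\to0$ as $\gamma\to0$, all loads stay near finitely many regular points, and the instance is admissible.

At an $\varepsilon$-equilibrium, let a user move a fraction $\sqrt\varepsilon$ of the way to another feasible profile. Second derivatives are bounded, so her directional derivative toward that profile is at least $-O(\sqrt\varepsilon H)$. Sum over users, divide by $2\tau^2d$, and use $H\le2kd$:
$$-MN\sigma^2+\langle Az_1,z'-z_1\rangle+\sum_{n=1}^2(p_n'-p_n)\ge-O\big(\sigma+\tau M^{3/2}+\sqrt\varepsilon/\tau^2\big).$$
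For $\varepsilon=\gamma^{28}$, the last two errors are $O(\gamma^{3/2})$. A common $z'$ exists, and all terms other than $MN\sigma^2$ are bounded. Hence $\sigma=O(\gamma^{3/2})$. For small $\gamma$, this gives $\|z_1-z_2\|\le\gamma$, and dropping the term $-MN\sigma^2$ gives (1). ∎

## Appendix B

*Proof of Lemma 2.* We use the following theorem of [19]. Let $f$ be a possibly partial Boolean function of $E$ bits, and split each bit into a pointer and a table of length $E^{256}$. The randomized communication complexity of the resulting problem is, up to a constant factor, at least $\log E$ times the randomized query complexity of $f$.

Let $f$ be the residue modulo $4$ of the final position $w$. It takes two values, so user 1 can announce it with one bit. We bound its query complexity by a random-walk argument in the style of [20].

Choose the path uniformly. Put $g=\lfloor T^{2/3}\rfloor$, and fix a deterministic algorithm with at most $\sqrt g/10$ queries. In a modified run, answer the $i$th query truthfully if its edge lies in the first $ig$ steps, and answer $0$ otherwise.

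The $i$th query of this run depends only on the first $(i-1)g$ steps. Its answer is therefore false with probability at most $1/\sqrt g$, which bounds the largest atom of a walk with at least $g$ steps. So the modified and true runs agree with probability at least $0.9$. The modified run is independent of the last step, and that step flips $f$. The success probability is at most $0.6$, and Yao's principle gives the query bound $\Omega(T^{1/3})$. ∎

For the next two proofs, color each edge by its direction and by the parity of its initial layer. There are four colors $i(e)$, and edges of one color share no vertex.

*Proof of Lemma 3.* Let
$$(t,y,a)\in\mathcal B=[1,T+2]\times[-T-1,T+1]\times[0,E^{256}+1]^4 .$$
Place vertex $(j,w)$ at $(t,y)=(j+2,w)$. For an edge $e$ leaving layer $j$, let $\pi_e(t)$ be a smooth step between its two positions, constant outside $[j+\frac94,j+\frac{11}4]$. Use translates of one shape for each direction.

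Take a smooth partition of unity $\chi_{-1},\dots,\chi_{T-1}$ on $[1,T+2]$, with bounded derivatives and with $\chi_j$ supported within $1/8$ of $[j+2,j+3]$. Put
$$\psi(u)=(1-16u^2)_+^3,\qquad V_e=\chi_j(t)\psi(y-\pi_e(t)),\qquad V_0=\chi_{-1}(t)\psi(y).$$
Then $V_0+\sum_eb_eV_e=\psi(y-\pi(t))$, where $\pi$ is the smoothed path and $\pi=0$ for $t\le2$.

Supports of one color are a constant distance apart. User 1 can thus form smooth functions $R_i(t,y)\in[0,E^{256}]$, with $T^{O(1)}$ derivatives, such that $R_{i(e)}=\xi_e$ on the support of $V_e$. User 2 forms smooth functions $\beta_e$, with bounded derivatives, that equal $\zeta_e(\xi)$ within $1/4$ of each pointer value $\xi$. Define
$$\phi_1=T^2\|a-R(t,y)\|_2^2,$$
$$\phi_2=t\Big(1-2V_0-2\sum_e\beta_e(a_{i(e)})V_e\Big)+(2-t)_+^3y^2 .$$

Suppose a point satisfies the inequality of the lemma with tolerance $\gamma=T^{-C}$. Move $a$ to $R(t,y)$. Since $\nabla_a\phi_2=O(T)$, we get $\|a-R\|_2<1/4$. It follows that $\nabla_a\phi_2=0$, and the same move now gives $\|a-R\|_2\le\sqrt\gamma$. It also follows that $\nabla_{t,y}\phi_2$ is the gradient of
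$$\phi(t,y)=t\big(1-2\psi(y-\pi(t))\big)+(2-t)_+^3y^2 .$$
So $(t,y)$ satisfies the inequality for $\phi$ with tolerance $\gamma'=T^{O(1)}\sqrt\gamma$. Choose $C$ so that $\gamma'\le T^{-3}$.

Put $u=y-\pi(t)$. Moving $y$ to $\pi(t)$ gives
$$2t\,|u\psi'(u)|+2(2-t)_+^3y^2\le\gamma'. \tag{4}$$
Since $|\psi'(u)|\le96|u|$, we have $\psi'(u)^2\le48\gamma'$. For large $T$, therefore, $\psi(u)\le1/8$ or $\psi(u)\ge7/8$. By (4), the last two terms of
$$\partial_t\phi=1-2\psi(u)+2t\psi'(u)\pi'(t)-3(2-t)_+^2y^2$$
are together less than $1/4$ in modulus.

If $\psi(u)\le1/8$, then $\partial_t\phi\ge1/2$, and (4) forces $t\ge3/2$. Moving $t$ to $1$ gives a contradiction. Hence $\psi(u)\ge7/8$ and $\partial_t\phi\le-1/2$. Moving $t$ to $T+2$ shows that $t\ge T+2-2\gamma'$. So $y$ is within $1/4$ of the final position. ∎

*Proof of Lemma 4.* The normalized ball of radius $\eta$ has volume at most $(\sqrt{2\pi e}\,\eta)^d$. A maximal $\eta$-separated subset of $[-1,1]^d$ thus has at least $(3\eta)^{-d}\ge E^{256}$ points. Assign distinct such points $q_v$ to the vertices, and likewise $q_\xi$ to the pointer values. Put $r=\eta/4$.

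Let $Z_1$ consist of the points $z=(x_0,x_1,y)$ with $x_0,x_1\in[-2,2]$ and $y\in[-1,1]^{2d}$. The two scalars are represented by constant blocks.

*The field.* The path will wind around the square $\max(|x_0|,|x_1|)=1$, making half a turn per edge. Let edge $e$ join a vertex $a$ of an even layer and a vertex $b$ of an odd layer, in either direction. Define
$$\pi_e(x_1)=\begin{cases}(q_a,q_a),&x_1\ge\frac12,\\ (q_a,q_b),&x_1=0,\\ (q_b,q_b),&x_1\le-\frac12,\end{cases}$$
and interpolate linearly. This map is $4$-Lipschitz. Put
$$D_e(z)=\big(\max(|x_0|,|x_1|)-1,\ y-\pi_e(x_1)\big).$$

Let $\chi(x_0)=\min\{1,(\frac12+2x_0)_+\}$. Set $\chi_e=\chi$ if $e$ leaves an even layer, and $\chi_e=1-\chi$ otherwise. Add a public entry edge $0$ into the origin $o$, with
$$b_0=1,\qquad \chi_0=1-\chi,\qquad D_0=(x_1-1,\ y-(q_o,q_o)).$$
Finally, let
$$\omega_e=\chi_e\,(1-\|D_e\|/r)_+,\qquad \omega=\sum_eb_e\omega_e,\qquad \lambda=(-x_0-\tfrac32)_+,$$
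$$v(z)=\Big(2\omega-1,\ -\sum_eb_e\omega_eD_e-\lambda D_0\Big).$$
The first component of $v$ acts on $x_0$ and the second on $(x_1,y)$.

*Splitting the information.* If graph edges $e,e'$ share no vertex, then $\|\pi_e(x_1)-\pi_{e'}(x_1)\|\ge\eta$ for every $x_1$. Indeed, the first block is a code point for $x_1\ge0$, and the second is one for $x_1\le0$. For $\omega_e(z)>0$ and $\omega_{e'}(z')>0$ this gives $\eta\le2r+5\|z-z'\|$. The two regions are therefore at least $\eta/10$ apart.

By Kirszbraun's extension theorem and projection, user 1 has $20/\eta$-Lipschitz maps $R_i:Z_1\to[-1,1]^d$ with $R_{i(e)}=q_{\xi_e}$ wherever $\omega_e>0$. User 2 has $1/\eta$-Lipschitz functions $\beta_e:[-1,1]^d\to[0,1]$ with $\beta_e(q_\xi)=\zeta_e(\xi)$.

Let $Z_2=Z_1\times[-1,1]^{4d}$ and $g_1(z)=(z,R(z))$. Let $g_2(z,a)=\Pi_{Z_1}(z+v/2)$, where $v$ is evaluated with $\beta_e(a_{i(e)})$ in place of $b_e$ for each graph edge. Terms of one color have disjoint supports, so both maps are $O(1/\eta)$-Lipschitz. Moreover,
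$$g_2(g_1(z))=\Pi_{Z_1}\big(z+v(z)/2\big).$$

*Active edges.* Call $z$ terminal if $y$ is within $r$ of $(q_v,q_v)$ for the endpoint $v$. Such a point determines $v$. Suppose $z$ is not terminal, and call $e$ active if $b_e\omega_e(z)>0$. We claim that the active edges, if any, have a common value $D_e=D$, and that their weights $\chi_e$ sum to $1$.

Any two active edges share a vertex. For the entry edge this holds because $x_1>3/4$ and $y$ is within $r$ of $(q_o,q_o)$. Consecutive path edges have complementary weights, so an active edge of weight $1$ is the only active edge.

If an active edge has weight below $1$, then $|x_0|<1/4$ and $|x_1|>3/4$. So $y$ is within $r$ of $(q_v,q_v)$ for a vertex $v$ of that edge, and $v$ is not the endpoint. The active edges are then exactly the two path edges at $v$, and they have the same $D_e$. This proves the claim.

Consequently, if some edge is active, $\omega=1-\|D\|/r$ and the second component of $v$ is $-\omega D-\lambda D_0$. When $\lambda>0$, only the entry edge can be active.

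*Displacement.* We show that $g_2\circ g_1$ moves a nonterminal $z$ by at least $r/32=\eta/128$. First let $x_0\le-7/4$, so that $\lambda\ge1/4$.

- If $\|D_0\|\ge r/4$, then $(x_1,y)$ moves a fraction between $1/8$ and $3/4$ of the way to $(1,q_o,q_o)$.
- Otherwise $\omega>3/4$, and $x_0$ increases by at least $1/4$.

Now let $x_0>-7/4$.

- If $\omega\le1/4$, then $x_0$ decreases by at least $1/4$.
- If $\omega\ge3/4$, then $x_0\le5/4$, and $x_0$ increases by at least $1/4$.
- Otherwise $\|D\|>r/4$, and $(x_1,y)$ moves by $-\frac12(\omega+\lambda)D$, whose length is at least $r/32$. The projection does not shorten this move, because $|x_1|\le5/4$ and $y$ moves toward a point of its cube.

Every point with a smaller displacement is therefore terminal. ∎

## Appendix C

*Proof of Lemma 5.* Write $\Omega=\prod_n\Omega_n$. Suppose that $y=\Pi_\Omega(x-\theta G)$, with $\|G-\mathbf F(y)\|=O(\gamma)$ and $\|x-y\|=O(\theta\gamma)$. The projection inequality gives $\langle\mathbf F(y),y'-y\rangle\ge-O(\gamma)$ for all $y'\in\Omega$. By convexity of the bills, $y$ is an $O(\gamma)$-equilibrium. We use this in both smooth cases.

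*Monotone rules.* The map $x\mapsto y$ in (S.2) is nonexpansive on $\mathcal X^H$, by the choice of $\theta$. It has a fixed point $x^*\in\Omega$, and hence
$$\langle y-x,x^*-x\rangle\ge\tfrac12\|y-x\|^2 .$$
Round so that $\|\tilde y-y\|\le\gamma'$, where $\gamma'$ is a small multiple of $(\theta\gamma)^2$. At termination, $\|y-x\|\le\theta\gamma$, and $y$ is an $O(\gamma)$-equilibrium.

In every other round, $\|y-x\|\ge\theta\gamma/4$. For $x'\in x^*+\gamma'(\mathcal X^H-x^*)$ this gives
$$\langle\tilde y-x,x'-x\rangle\ge(\theta\gamma)^2/32-O(\gamma')>0 .$$
So $\mathcal C$ always keeps at least a fraction $\gamma'^{NH}$ of its initial volume. A cut through the centroid retains at most a fraction $1-1/e$ of the volume [24]. There are thus $O(H\log(1/\varepsilon))$ rounds, each of $O(H\log(1/\varepsilon))$ bits.

*Potential rules.* Here $\mathbf F$ is the gradient, for the normalized product, of a function $\Phi=O(1)$. The users keep a feasible $x$. They broadcast roundings that determine a public $\tilde x\in\mathcal X^H$ with $\|\tilde x-x\|\le\gamma$, and update $x^+=\Pi_\Omega(x-\mathbf F(\tilde x)/\ell)$. Then
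$$\Phi(x^+)\le\Phi(x)-\tfrac\ell2\|x^+-x\|^2+\ell\gamma\|x^+-x\| .$$
They stop when two consecutive public points are within $6\gamma$, and then $x^+$ is an $O(\gamma)$-equilibrium. Each earlier step has length at least $4\gamma$ and lowers $\Phi$ by at least $4\ell\gamma^2$. This gives $O(\varepsilon^{-2})$ rounds.

*All rules.* Each user announces which cells of a grid of mesh $\gamma$ meet her set. This takes $O(1/\gamma)^H$ bits. A public rule selects an admissible instance with the same announcements, and an equilibrium of it. Each user picks a feasible profile within $\gamma$ of her equilibrium profile in every slot. Every deviation can be matched to the same accuracy, so the Lipschitz property gives an $O(\gamma)$-equilibrium. ∎

## Appendix D

*Proof of Theorem 3.* Put $r=\sqrt\alpha$, $s=\sqrt N$, $\nu=\sqrt{N-1}$ and $L=\mathbf 1^Tx$. For a fixed user $n$, let $Q=e_n\mathbf 1^T+\mathbf 1e_n^T$. Then (2) is the maximum of $\frac12(x+\delta)^TQ(x+\delta)$ over the ball. The nonzero eigenvalues of $Q$ are $1\pm s$, with eigenvectors $e_n\pm\mathbf 1/s$.

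*The Jacobian.* Since $Q$ has a positive eigenvalue, a maximizer lies on the sphere and satisfies
$$Q(x+\delta)=\mu\delta,\qquad\|\delta\|_2=r,\qquad\mu\ge0. \tag{5}$$
If (5) has a solution with $\mu>1+s$, the Lagrangian is strictly concave and $\delta$ is the unique maximizer. The implicit function theorem then makes $c_n$ analytic near $x$.

In that case write $\delta=r(\cos\varphi\,e_n+\sin\varphi\,e')$, where $e'=(\mathbf 1-e_n)/\nu$. Let $\omega=-\sin\varphi\,e_n+\cos\varphi\,e'$ and $g=\mu-\omega^TQ\omega>0$. Differentiating (5) gives $d\delta=\omega\,\omega^TQ\,dx/g$. Since $\nabla c_n=Q(x+\delta)$,
$$\nabla^2c_n=Q+\frac{(Q\omega)(Q\omega)^T}{g}. \tag{6}$$
Row $n$ of this matrix is row $n$ of $J$. In particular $J_{nn}\ge2$.

We have $(Q\omega)_n=\nu\cos\varphi-2\sin\varphi$, and all other entries of $Q\omega$ equal $-\sin\varphi$. Hence $J_{nk}=1+b_n$ for $k\ne n$, and $J_{nn}=1+b_n+a_n$, where
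$$b_n=-\frac{\sin\varphi\,(\nu\cos\varphi-2\sin\varphi)}{g},\qquad a_n=1+\frac{(\nu\cos\varphi-2\sin\varphi)(\nu\cos\varphi-\sin\varphi)}{g}.$$
With $S=\mathbf 1^Tw$, completing the square and applying Cauchy–Schwarz gives
$$w^TJw=\sum_na_nw_n^2+S^2+S\sum_nb_nw_n\ \ge\ \sum_n\Big(a_n-\frac N4b_n^2\Big)w_n^2. \tag{7}$$

*Large $N$.* Let $L\ge Nr/\rho$ and put $\rho_L=Nr/L\le\rho$. In this part, error terms depend only on $\rho$ and are uniform in $x$. By (5),
$$\mu r\ge\|Qx\|_2-(1+s)r,\qquad \|Qx\|_2^2=L^2+2Lx_n+Nx_n^2\ge L^2(1-1/N).$$
Thus $\mu$ is at least a constant times $N$. For large $N$ the rule is therefore smooth, and $g=\mu(1+O(1/s))$. The two components of (5) read
$$\mu r\sin\varphi=\nu(x_n+\delta_n),\qquad \mu r\Big(\cos\varphi-\frac{\sin\varphi}{\nu}\Big)=L+\mathbf 1^T\delta=L\,(1+O(1/s)). \tag{8}$$
Write $t=\cos\varphi$. The second equation gives $t\ge-1/\nu$ and $N/g=\rho_Lt+O(1/s)$. Therefore
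$$a_n=1+\rho_Lt^3+O(1/s),\qquad s\,b_n=-\rho_Lt^2\sin\varphi+O(1/s),$$
and
$$a_n-\frac N4b_n^2=\Big(1-\frac{\rho_L}2t^2(1-t)\Big)\Big(1+\frac{\rho_L}2t^2(1+t)\Big)+O(1/s). \tag{9}$$

a) For large $N$, the maximum of $t^2(1-t)$ on $[-1/\nu,1]$ is $4/27$, attained at $t=2/3$. The expression (9) is thus at least $1-2\rho/27-O(1/s)>0$. By (7) the rule is monotone, and Theorem 1a) applies.

b) Fix $\rho'\in(27/2,\rho)$, and take $L=Nr/\rho'$ and $k=\lfloor(N-s)/2\rfloor$. Give $k$ users the load $+\frac{\sqrt5}2L/s$ and $k$ users the load $-\frac{\sqrt5}2L/s$. The remaining users, at least $s$ in number, share $L$ equally. All loads are below $sr/12$ in modulus, so the point is interior to $\mathcal X$.

By (8), on the two groups $\tan\varphi\to\pm\sqrt5/2$ and $t\to2/3$ as $N\to\infty$. Hence $a_n\to a$ and $s\,b_n\to\mp b$ for constants $a,b>0$. By (9), $a-b^2/4<0$.

Put $w_n=\pm1+b/(2s)$ on the two groups and $w_n=0$ elsewhere. Then $S=s(b/2+o(1))$ and $\sum_nb_nw_n=-s(b+o(1))$. The identity in (7) gives
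$$w^TJw=N\big(a-b^2/4+o(1)\big)<0 .$$
The values $b_n$ have opposite signs on the two groups, so $J$ is not symmetric. Theorem 2b) and Lemma 5 give the claim.

c) Let $\sigma=\sqrt{2-2/s}$ and $L_0=2sr/\sigma$, so that $L_0>\Lambda$. For $L$ slightly above $L_0$, take
$$x_1=-\frac Ls,\qquad x_n=\frac{L}{s(s-1)}\quad(n\ge2).$$
These loads sum to $L$. At $L=L_0$ their moduli are at most $2.7r$ and $6.4r$, respectively, so the point is interior to $\mathcal X$.

For user 1, we have $Qx=L(e_1-\mathbf 1/s)$. Equation (5) is solved by $\delta=r(e_1-\mathbf 1/s)/\sigma$ and $\mu=L\sigma/r+1-s>1+s$. Up to sign, $\omega$ is the unit eigenvector of $1+s$, whose entries are all positive. Also $g=L\sigma/r-2s$, which tends to $0$ as $L\downarrow L_0$. By (6), both $J_{11}$ and $J_{12}$ grow like positive multiples of $1/g$.

For $n\ge2$, we have $(e_n+\mathbf 1/s)^TQx=(1+s)(x_n+L/s)>0$, also at $L=L_0$. The norm $\|(\mu I-Q)^{-1}Qx\|_2$ therefore decreases from $\infty$ to $0$ on $\mu>1+s$. So (5) has a solution in that range, and $c_n$ is analytic near the limiting point. In particular, $J_{21}$ and $J_{22}$ stay bounded.

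For $L$ close to $L_0$, the point is thus regular, with $(J_{12}+J_{21})^2>4J_{11}J_{22}$ and $J_{12}\ne J_{21}$. Theorem 2b) and Lemma 5 complete the proof. ∎
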